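Claude

*Autonomous unpublished manuscript*

*Article*

# Prediction of Spatial Responses Missing at Random: a Quantile Law for Kriging, and a Szegő Formula That Is Sharp under Independent Missingness

**Abstract:** We study how well a missing response can be predicted in a semi-functional partial linear model on $\mathbb Z^N$ when a proportion $p$ of the responses is recorded. The errors are stationary and independent of the design, with spectral density $e^V$ for a bounded $V$. The regression function and $V$ are treated as known. We show that the formulas of Szegő and Kolmogorov have counterparts governed by the decreasing rearrangement $V^*$.

For i.i.d. response indicators, the log-determinant per site of the observed covariance equals $\int_0^pV^*$, with a remainder of at most $p(1-p)\log(1+\mathcal E)+C$. Here $\mathcal E$ is a logarithmic Sobolev energy of $V$ and $C$ is absolute. This bound is attained, up to an absolute additive constant, for every $p$, $N$ and $\mathcal E$. It implies that the logarithm of the kriging variance concentrates near the quantiles of $V$ at levels close to $p$.

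We also treat missingness driven by spatially correlated covariates, under overlap and a Poincaré inequality. If $V$ is $L$-Lipschitz, the Szegő remainder is polylogarithmic in $L$, and the logarithm of the kriging variance is $V^*(p)+O_P(\sqrt L\log^{3/2}L)$. The factor $\sqrt L$ cannot be improved.

**Keywords:** missing at random data; spatial data; functional data analysis; kriging; Toeplitz determinants

**MSC:** 62M20; 62M40; 62D10; 60G25; 47B35

## 1. Introduction

Monitoring networks and remote sensors record scalar measurements and curves at many sites, and some of the measurements are routinely lost. A standard tool for such data is the semi-functional partial linear regression (SFPLR) model of [1],
$$Y=\mathbf X^T\beta+m(Z)+\epsilon, \tag{1}$$
where $\mathbf X$ is a vector and $Z$ is a curve. It was studied for random fields in [2] and for responses missing at random (MAR) in [3]. Benchikh, Almanjahie, Fetitah and Attouch [4] combined the two settings. Their theory concerns the estimation of $\beta$ and $m$. Their numerical study raises a further question: how do the missing rate and the spatial correlation together determine the quality of prediction?

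Once $\beta$ and $m$ are known, this is the problem of predicting an error from its recorded neighbours. For complete data, the formulas of Szegő [5] and Kolmogorov [6] give the log-determinant per site and the interpolation variance in terms of the spectral density $f$:
$$H=\int\log f,\qquad \sigma^2=\Big(\int 1/f\Big)^{-1}. \tag{2}$$
Finitely many missing values can be handled by duality [7]. When a positive proportion is missing, the covariance matrix is a random submatrix of a Toeplitz matrix, and Fourier analysis no longer diagonalizes it.

Related work in sampling theory mainly asks whether a band-limited signal is determined by its samples. Landau [8] found the necessary density for stable sampling. Completeness of random exponentials is studied in [9–11], and sets that are complete for all spectra below a given measure are constructed in [12]. These results do not give the size of the prediction error for a general spectrum.

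In information theory, the same log-determinant governs the Gaussian erasure channel [13]. Closed formulas follow from free probability when the spectrum is itself random [14,15], and the information loss is bounded for samplers that may mix the signal before sampling [16]. In spatial regression the spectrum is fixed, and missingness only deletes coordinates.

In this paper we prove quantitative versions of
$$H\approx\int_0^pV^*(q)\,dq,\qquad \log\sigma^2\approx V^*(p),\qquad V=\log f .$$
The first says that a random fraction $p$ of the sites carries almost as much entropy as the fraction $p$ of frequencies with the largest variances. For independent missingness, we determine the worst-case loss to within an absolute constant, in every dimension. It is logarithmic, with coefficient $p(1-p)$. To our knowledge, neither this sharp remainder nor the quantitative law for $\sigma^2$ was known.

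The proofs draw on several known ideas. We use submodularity (compare [17]) to pass from independent to periodic missingness, as in multicoset sampling [18]. We then combine Chebotarev's theorem on Fourier minors of prime order [19] with an integrality argument in the spirit of [20]. The passage between determinants and single-site errors, and the use of influences, are modelled on the theory of erasure codes [21].

Section 2 presents the model and Section 3 the hypotheses. The results are stated in Section 4 and proved in Section 5. Section 6 applies them to the covariance family simulated in [4].

## 2. The model and its predictor

Consider
$$Y_{\mathbf i}=\mathbf X_{\mathbf i}^T\beta+m(Z_{\mathbf i})+\epsilon_{\mathbf i},\qquad \mathbf i\in\mathbb Z^N. \tag{3}$$
The covariates are observed at all sites. We set $\delta_{\mathbf i}=1$ if $Y_{\mathbf i}$ is recorded and $\delta_{\mathbf i}=0$ otherwise. We call $\delta$ the *mask* and write $\Lambda=\{\mathbf i:\delta_{\mathbf i}=1\}$.

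Let $\mathbb T^N=\mathbb R^N/\mathbb Z^N$ carry its uniform probability measure. Put $e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\hat u(x)=\sum_{\mathbf j}u_{\mathbf j}e(\mathbf j\cdot x)$. The covariance operator $T$ of $\epsilon$ acts on $\ell^2(\mathbb Z^N)$ by $\widehat{Tu}=f\hat u$. Its principal submatrix on a set $A$ is $T[A]$.

The kriging predictor of $Y_{\mathbf 0}$ is $\mathbf X_{\mathbf 0}^T\beta+m(Z_{\mathbf 0})$ plus the best linear predictor of $\epsilon_{\mathbf 0}$ from the errors at $\Lambda\setminus\{\mathbf 0\}$. Given the design $(\mathbf X,Z,\delta)$, its mean squared error is
$$\sigma^2(\delta)=\min\{\langle Tu,u\rangle:\ u_{\mathbf 0}=1,\ u_{\mathbf j}=0\text{ for }\mathbf j\notin\Lambda\cup\{\mathbf 0\}\}. \tag{4}$$
For Gaussian errors, no predictor does better.

For the cubes $\mathcal I_n=\{1,\dots,n\}^N$, define
$$H(V,\delta)=\lim_{n\to\infty}n^{-N}\,\mathbb E\log\det T[\Lambda\cap\mathcal I_n]. \tag{5}$$
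For Gaussian errors, $(H+p\log(2\pi e))/2$ is the entropy per site of the recorded responses given the design.

## 3. Notations and Hypotheses

Write $\xi(\delta)=\log\sigma^2(\delta)$, and let $\xi_{\mathbf i}(\delta)$ be the same quantity at site $\mathbf i$. Let $V^*$ be a nonincreasing function on $(0,1)$ with the same distribution as $V$. Set
$$\Phi_V(p)=\int_0^pV^*(q)\,dq,\qquad \Delta(V)=\Phi_V(p)-H(V,\delta),\qquad \mathcal E(V)=\sum_{\mathbf n}|V_{\mathbf n}|^2\log(1+|\mathbf n|_1),$$
where the $V_{\mathbf n}$ are the Fourier coefficients of $V$. The letter $C$ denotes an absolute constant, and subscripts indicate any other dependence.

**(H1)** The field $\epsilon$ is centered, second-order stationary and independent of $(\mathbf X,Z,\delta)$. Its spectral density is $f=e^V$ with $V$ bounded. The mask is strictly stationary, with $p=\mathbb E\delta_{\mathbf 0}\in(0,1)$.

**(H2)** The $\delta_{\mathbf i}$ are independent.

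**(H3)** We have $\delta_{\mathbf i}=\mathbf 1\{U_{\mathbf i}\le p_{\mathbf i}\}$, where $p_{\mathbf i}=p(\mathbf X_{\mathbf i},Z_{\mathbf i})$ is a stationary field and the $U_{\mathbf i}$ are i.i.d. uniform on $(0,1)$, independent of the covariates. Moreover:

i) $\gamma\le p_{\mathbf i}\le1-\gamma$ for some $\gamma>0$;

ii) there is $\kappa<\infty$ such that $\operatorname{Var}g\le\kappa\sum_{\mathbf i}\mathbb E(\partial_{\mathbf i}g)^2$ for every polynomial $g$ in finitely many $p_{\mathbf i}$ that is affine in each variable.

**(H4)** $V$ is $L$-Lipschitz for the sup-norm distance on $\mathbb T^N$, with $L\ge3$.

**Comments on the assumptions**

None of our constants depends on the bound for $V$ in (H1), and no smoothness of $m$ or small ball condition is needed.

Hypothesis (H2) covers responses missing completely at random. It also covers any sitewise MAR mechanism driven by covariates that are independent across sites.

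Hypothesis (H3) is an alternative to (H2) that allows correlated covariates. For example, let $W_{\mathbf i}=(\mathbf X_{\mathbf i},Z_{\mathbf i})$ be a stationary Gaussian field in a separable Hilbert space, with $\sum_{\mathbf j}\|\operatorname{Cov}(W_{\mathbf 0},W_{\mathbf j})\|<\infty$. If $p(\cdot,\cdot)$ is Lipschitz, then ii) follows from the Gaussian Poincaré inequality.

Since $\sigma^2$ does not involve $\delta_{\mathbf 0}$, conditioning on $Y_{\mathbf 0}$ being missing leaves its law unchanged under (H2). In general, this conditioning multiplies probabilities by at most $1/(1-p)$.

## 4. Theoretical results

The first result is the Szegő formula with missing responses.

**Theorem 1.** *Under (H1) and (H2),*
$$0\le\int_0^pV^*(q)\,dq-H(V,\delta)\le p(1-p)\log(1+\mathcal E(V))+C. \tag{6}$$

The second shows that the remainder is optimal, and that a logarithmic loss also occurs for smooth spectra.

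**Theorem 2.** *Assume (H1) and (H2).*

*i) If $V(x)=K\mathbf 1\{|x_1|\le p/2\}$ with $K>0$, then $\Delta(V)\ge p(1-p)\log(1+\mathcal E(V))-C$. Consequently, for all $p$, $N$ and $E>0$,*
$$\Big|\sup_{\mathcal E(V)\le E}\Delta(V)-p(1-p)\log(1+E)\Big|\le C. \tag{7}$$

*ii) Let $N=1$. Let $v$ be even, Lipschitz and nonincreasing on $[0,1/2]$, with $v'$ bounded away from zero near $p/2$. Then, as $L\to\infty$,*
$$H(Lv,\delta)=L\int_{-p/2}^{p/2}v(x)\,dx-p(1-p)\log L+O(1).$$

The next result is the counterpart of Kolmogorov's formula.

**Theorem 3.** *Under (H1) and (H2), for $0<\eta<\min(p,1-p)$,*
$$\mathbb E\big(V^*(p+\eta)-\log\sigma^2\big)_++\mathbb E\big(\log\sigma^2-V^*(p-\eta)\big)_+\le\frac{\log(1+\mathcal E(V))+C}{2\eta}. \tag{8}$$
*If (H4) also holds, then $\mathbb E|\log\sigma^2-V^*(p)|\le C_p\sqrt{L\log L}$.*

For spatially dependent missingness, the leading terms still depend on the mechanism only through its mean $p$.

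**Theorem 4.** *Assume (H1), (H3) and (H4). For every $y\ge0$, with probability at least $1-e^{-y}$,*
$$|\log\sigma^2-V^*(p)|\le C_{\gamma,\kappa}\sqrt{L\log L}\,(\log L+y). \tag{9}$$
*Moreover,*
$$0\le\Delta(V)\le C_{\gamma,\kappa}\log(NL)\log^3L. \tag{10}$$

Finally, no deterministic formula can approximate $\log\sigma^2$ to within $o(\sqrt L)$ over this class.

**Theorem 5.** *Assume (H1) and (H3), and let $V(x)=-L|x_1|$ for $|x_1|\le1/2$. Then, for all $c\in\mathbb R$ and $w\ge0$,*
$$\mathbb P(|\log\sigma^2-c|\le w)\le\frac{4(2w+1)}{\sqrt{\gamma L}}.$$

## 5. Proof

Definitions (4) and (5) make sense for every bounded real $V$, even or not, and every stationary mask. We use them in this generality. By (4), $\xi$ is nonincreasing in the mask and lies between $\inf V$ and $\sup V$.

Let $\xi^{(r)}$ be the value of $\xi$ when $\Lambda$ is replaced by $\Lambda\cap[-r,r]^N$. Then $\xi^{(r)}\downarrow\xi$ as $r\to\infty$.

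Let $Q$ be multiplication by $\delta$, and put $T_\delta=QTQ+I-Q$. For jointly stationary, uniformly bounded random operators, write $\tau(A)=\mathbb E A(\mathbf 0,\mathbf 0)$. Stationarity gives $\tau(AB)=\tau(BA)$.

We begin with some facts that hold for all stationary masks.

**Lemma 1.** *Let $\delta$ be a stationary mask of density $p$, and let $V,W$ be bounded.*

*(a) The limit (5) exists and equals $\tau(\log T_\delta)$.*

*(b) $H(V+W,\delta)\le H(V,\delta)+\Phi_W(p)$. In particular, $\Delta\ge0$ and $|\Delta(V)-\Delta(W)|\le2\|V-W\|_1$.*

*(c) If $\delta\le\delta'$ are jointly stationary, then*
$$\mathbb E[(\delta'_{\mathbf 0}-\delta_{\mathbf 0})\xi(\delta')]\le H(V,\delta')-H(V,\delta)\le\mathbb E[(\delta'_{\mathbf 0}-\delta_{\mathbf 0})\xi(\delta)].$$

*(d) Replacing $(V,\delta)$ by $(-V,1-\delta)$ changes the sign of $\xi$. Equivalently,*
$$\sigma^{-2}(\delta)=\min\Big\{\int|\hat\varphi|^2e^{-V}:\ \varphi_{\mathbf 0}=1,\ \varphi=0\text{ on }\Lambda\setminus\{\mathbf 0\}\Big\}. \tag{11}$$

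*(e) For $0<q<1$ and $c\in\mathbb R$, we have $\mathbb P(\xi\le c)\ge p-q-e^{V^*(q)-c}$.*

**Proof.** (a) The determinant in (5) is that of $T_\delta[\mathcal I_n]$. Write its logarithm as the trace of $\log T_\delta[\mathcal I_n]$, and translate each diagonal entry to the origin. Along any boxes exhausting $\mathbb Z^N$, the compressions of $T_\delta$, extended by the identity, converge strongly to $T_\delta$. Their spectra stay in a fixed compact subset of $(0,\infty)$, so their logarithms also converge strongly. The sites near the boundary form a vanishing proportion, and (a) follows.

(b) The operator $\Pi=T^{1/2}QT_\delta^{-1}QT^{1/2}$ is an orthogonal projection with $\tau(\Pi)=p$. Hence $\mathbb E\Pi$ is a convolution operator whose symbol $\rho_V$ satisfies
$$0\le\rho_V\le1,\qquad\int\rho_V=p.$$
Differentiating (a) and using the trace property gives
$$\frac{d}{ds}H(V+sW,\delta)=\int\rho_{V+sW}\,W\le\Phi_W(p).$$
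Integrate over $[0,1]$. The two consequences follow from $H(0,\delta)=0$, from $\Phi_W(p)\le\|W\|_1$, and from the subadditivity of $W\mapsto\Phi_W(p)$.

(c) For finite $A$ and $\mathbf i\notin A$, the ratio $\det T[A\cup\{\mathbf i\}]/\det T[A]$ is the variance of the error in predicting site $\mathbf i$ from $A$. Add the new sites in $\mathcal I_n$ one at a time. The increment of the log-determinant at $\mathbf i$ is at least $\xi_{\mathbf i}(\delta')$. It is at most $\xi^{(r)}_{\mathbf i}(\delta)$ if $\mathbf i$ is at distance more than $r$ from the boundary. Let $n\to\infty$ and then $r\to\infty$.

(d) If $u$ is admissible in (4) and $\varphi$ in (11), then
$$1=|\langle u,\varphi\rangle|^2\le\langle Tu,u\rangle\langle T^{-1}\varphi,\varphi\rangle.$$
If $u$ is the minimizer, then $\varphi=Tu/\sigma^2$ is admissible and gives equality.

(e) Let $\delta'_{\mathbf i}=\delta_{\mathbf i}\mathbf 1\{\xi_{\mathbf i}(\delta)>c\}$. Denote its density by $p'$, and its symbol from the proof of (b) by $\rho'$. On $\{\delta'_{\mathbf 0}=1\}$ we have $T_{\delta'}^{-1}(\mathbf 0,\mathbf 0)=\sigma^{-2}(\delta')\le e^{-c}$. The trace property gives
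$$e^{-c}\ge\mathbb E[\delta'_{\mathbf 0}\sigma^{-2}(\delta')]=\int\rho'e^{-V}\ge(p'-q)e^{-V^*(q)},$$
because $\{V>V^*(q)\}$ has measure at most $q$. Finally, $\mathbb P(\xi\le c)\ge p-p'$. ∎

The next lemma is the arithmetic step. For a prime $M$, let $\zeta=e(1/M)$ and $F=M^{-1/2}(\zeta^{sr})_{0\le s,r<M}$.

**Lemma 2.** *Let $S\subset\{0,\dots,M-1\}$ have $k$ elements, and let $B$ be a uniformly distributed $k$-element subset. Then*
$$\mathbb E\log|\det F[S,B]|^2\ge-\frac{k(M-k)}{M-1}\log M.$$

**Proof.** The generalized Vandermonde determinant factors as
$$\det(z_j^{\,s})_{s\in S,\,j\le k}=\pm P(z_1,\dots,z_k)\prod_{j<l}(z_j-z_l).$$
Here $P$ is a Schur polynomial. It is symmetric, has integer coefficients, and satisfies
$$P(1,\dots,1)=\frac{\prod_{s<s'\text{ in }S}(s'-s)}{\prod_{j<l\le k}(l-j)}.$$
This integer is not divisible by $M$.

Put $g(z)=P((z^r)_{r\in B})\in\mathbb Z[z]$. If $g(\zeta)=0$, then $1+z+\dots+z^{M-1}$ divides $g$, so $M$ divides $g(1)$, a contradiction. This is the classical proof of Chebotarev's theorem (see [19]).

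The norm $\prod_{t=1}^{M-1}g(\zeta^t)$ is therefore a nonzero integer. Since $tB$ modulo $M$ has the law of $B$, we obtain
$$\mathbb E\log|g(\zeta)|\ge0.$$
Also $\prod_{t=1}^{M-1}|1-\zeta^t|=M$, so each factor $|\zeta^r-\zeta^{r'}|$ has expected logarithm $(\log M)/(M-1)$. Hence
$$\mathbb E\log|\det F[S,B]|^2\ge\frac{k(k-1)}{M-1}\log M-k\log M. \qquad∎$$

For $\mathbf a\in\{0,\dots,M-1\}^N$ and $x\in\mathbb T^N$, put $x_s=x+s\mathbf a/M$. Let $\widehat\Phi$ be the analogue of $\Phi_V$ for the empirical distribution of $V(x_0),\dots,V(x_{M-1})$. Thus $M\widehat\Phi(k/M)$ is the sum of the $k$ largest of these values.

**Lemma 3.** *Assume (H2). Fix $M$ and $\mathbf a$. Let $x$ be uniform and let $k$ be an independent $\mathrm{Bin}(M,p)$ variable. Then*
$$H(V,\delta)\ge\mathbb E\widehat\Phi(k/M)-p(1-p)\log M.$$

**Proof.** The set function $D(A)=\log\det T[A]$ is submodular, because prediction variances decrease when sites are added.

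Suppose that two disjoint groups of sites are switched on by two independent Bernoulli$(p)$ variables, independently of all other sites. Replacing the two switches by a common one changes $\mathbb ED$ by
$$p(1-p)\,\mathbb E[D_{11}+D_{00}-D_{10}-D_{01}]\le0,$$
where the subscripts give the states of the two groups. By successive mergers in $\mathcal I_n$,
$$H(V,\delta)\ge H(V,\delta^{\mathbf a}),\qquad\delta^{\mathbf a}_{\mathbf j}=\mathbf 1\{\mathbf a\cdot\mathbf j\bmod M\in B\}, \tag{12}$$
where $B$ is a Bernoulli$(p)$ subset of $\mathbb Z/M\mathbb Z$. The mask $\delta^{\mathbf a}$ is stationary.

Consider the isometry from $\ell^2(\mathbb Z^N)$ into $L^2(\mathbb T^N;\mathbb C^M)$ given by
$$(\mathcal Uu)_r(x)=\sum_{\mathbf a\cdot\mathbf j\equiv r}u_{\mathbf j}e(\mathbf j\cdot x).$$
Since $\sum_r\zeta^{sr}(\mathcal Uu)_r(x)=\hat u(x_s)$, it intertwines $T$ with multiplication by the circulant matrix
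$$\Sigma_x=F^*\operatorname{diag}(f(x_s))F.$$
It also intertwines the mask $\delta^{\mathbf a}$ with the coordinate projection onto $B$. It sends the unit vector at the origin to a constant coordinate vector. By Lemma 1(a) and the cyclic invariance of the law of $B$,
$$H(V,\delta^{\mathbf a})=M^{-1}\mathbb E\log\det\Sigma_x[B]. \tag{13}$$

The Cauchy–Binet formula gives
$$\det\Sigma_x[B]=\sum_{|S|=|B|}|\det F[S,B]|^2\prod_{s\in S}f(x_s).$$
Keep only the term in which $S$ indexes the $k=|B|$ largest values, with a fixed rule for ties. Given $x$ and $k$, this set is fixed and $B$ is uniform, so Lemma 2 applies. The result follows from (12), (13) and $\mathbb E\,k(M-k)=M(M-1)p(1-p)$. ∎

The last two lemmas concern Lipschitz log-spectra.

**Lemma 4.** *Under (H4), adding one site to $\Lambda$ decreases $\xi$ by at most $2\log L$. Moreover,*
$$V^*(a)-V^*(b)\le\frac{L(b-a)}{2a(1-b)},\qquad0<a<b<1. \tag{14}$$

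**Proof.** Let $\varphi$ attain (11). Let $\mathbf b\ne\mathbf 0$ be the new site, choose $l$ with $b_l\ne0$, and put $t=1/(L|b_l|)$. The sequence
$$\varphi_{\mathbf j}\,\frac{e(tj_l)-e(tb_l)}{1-e(tb_l)}$$
is admissible for $\Lambda\cup\{\mathbf b\}$. Multiplication by $e(tj_l)$ translates $\hat\varphi$ by at most $1/L$, so it multiplies the integral in (11) by at most $e$. Since $|1-e(tb_l)|\ge4/L$, the new integral is at most $(1+\sqrt e)^2L^2/16\le L^2$ times the old one.

For (14), let $w=V^*(a)-V^*(b)>0$. Take independent uniform points $x\in\mathbb T^N$ and $z\in[-1/2,1/2]^N$. The points $x$ and $x+z$ are independent on the torus. So with probability at least $a(1-b)$, we have $V(x)\ge V^*(a)$ and $V(x+z)\le V^*(b)$.

On that event, the path $x+tz$, $0\le t\le1$, spends time at least $2w/L$ in $\{V^*(b)<V<V^*(a)\}$. The expected time in this set equals its measure, which is at most $b-a$. ∎

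**Lemma 5.** *Assume (H3) and (H4). For $0<\eta\le\gamma/2$ and an integer $k\ge1$, put*
$$w_k=\log(4/\eta)+(4\kappa+1)k^2\eta^{-1}\log L.$$
*Then each of $\mathbb P(\xi>V^*(p-\eta)+w_k)$ and $\mathbb P(\xi<V^*(p+\eta)-w_k)$ is at most $2^{2-k}/\eta$.*

**Proof.** By Lemma 1(d), it suffices to bound the first probability. For $-\eta/2\le t\le0$, let $\delta^t_{\mathbf i}=\mathbf 1\{U_{\mathbf i}\le p_{\mathbf i}+t\}$ and $\xi^t=\xi(\delta^t)$.

Let $G$ depend on finitely many indicators, and let $D_{\mathbf b}G$ be its change when the indicator at $\mathbf b$ goes from 0 to 1. The conditional mean of $G(\delta^t)$ given the covariates is affine in each $p_{\mathbf b}$. Its derivative in $p_{\mathbf b}$ is the conditional mean of $D_{\mathbf b}G$. Apply (H3) to this conditional mean, and the Efron–Stein inequality to the conditional variance. We get
$$\operatorname{Var}G(\delta^t)\le(\kappa+\tfrac14)\sum_{\mathbf b}\mathbb E(D_{\mathbf b}G)^2,\qquad\frac d{dt}\mathbb EG(\delta^t)=\sum_{\mathbf b}\mathbb ED_{\mathbf b}G. \tag{15}$$

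Put $s=\eta/(2k)$ and $w=2(\kappa+\frac14)(\log L)/s$. Let $h$ equal 1 on $(-\infty,c]$, equal 0 on $[c+w,\infty)$, and be linear in between. For $G=h(\xi^{(r)})$, Lemma 4 gives $0\le D_{\mathbf b}G\le2(\log L)/w$. Integrating (15) and letting $r\to\infty$,
$$\frac1s\int_t^{t+s}\operatorname{Var}h(\xi^u)\,du\le\mathbb Eh(\xi^{t+s})-\mathbb Eh(\xi^t).$$

Write $\alpha=\mathbb P(\xi^t\le c)$ and $\alpha'=\mathbb P(\xi^{t+s}\le c+w)$. The right side is at most $\alpha'-\alpha$. Each variance on the left is at least $\mathbb P(h=1)\mathbb P(h=0)$, which is at least $\alpha(1-\alpha')$ by monotonicity. Hence $\alpha'\ge2\alpha/(1+\alpha)$, or
$$\frac{1-\alpha'}{\alpha'}\le\frac12\cdot\frac{1-\alpha}{\alpha}. \tag{16}$$

Start from $t=-\eta/2$ and $c=V^*(p-\eta)+\log(4/\eta)$. Lemma 1(e) gives $\alpha\ge\eta/4$. Applying (16) $k$ times proves the claim. ∎

**Proof of Theorem 1.** The lower bound is Lemma 1(b). For the upper bound we may assume that $\mathcal E(V)<\infty$. We may also assume $\int V=0$, since adding a constant to $V$ changes neither $\Delta$ nor $\mathcal E$.

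Put $R=2+\mathcal E(V)$. In Lemma 3, choose $M$ uniformly among the primes in $(R,2R]$, and then choose $\mathbf a$ uniformly. It suffices to show that
$$\mathbb E\widehat\Phi(k/M)\ge\Phi_V(p)-C. \tag{17}$$

*Step 1: the points $x_s$ sample the torus accurately.* For real $g\in L^2(\mathbb T^N)$, the average $\bar g=M^{-1}\sum_sg(x_s)$ has mean $\int g$ given $M$. Its variance is
$$\operatorname{Var}\bar g=\sum_{\mathbf n\ne\mathbf 0}|g_{\mathbf n}|^2\,\mathbb P(\mathbf a\cdot\mathbf n\equiv0\bmod M).$$
The probability is at most $R^{-1}+\mathbb P(\mathbf n\in M\mathbb Z^N)$. A nonzero $\mathbf n$ is divisible by at most $\log|\mathbf n|_1/\log R$ primes larger than $R$. By Chebyshev's bound, $(R,2R]$ contains at least $R/(C\log R)$ primes. Therefore $\operatorname{Var}\bar g\le C\mathcal E(g)/R$.

Let $P_t$ be the product Poisson kernel, a probability density with Fourier coefficients $e^{-t|\mathbf n|_1}$. The identity $\log(1+z)=\int_0^\infty(1-e^{-tz})e^{-t}\,dt/t$ gives
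$$\mathcal E(g)=\frac12\int_0^\infty\!\!\iint|g(x+z)-g(x)|^2P_t(z)\,dx\,dz\,\frac{e^{-t}dt}{t}.$$
So composition with a 1-Lipschitz function does not increase $\mathcal E$. Consequently,
$$\operatorname{Var}\overline{\psi(V)}\le C\quad\text{for every 1-Lipschitz }\psi. \tag{18}$$

*Step 2: replacing $k/M$ by $p$.* Given $M$, the function $q\mapsto\mathbb E[\widehat\Phi(q)\mid M]$ is concave and vanishes at 0 and 1. It is at most $\Phi_V(q)$, by the formula
$$\Phi_V(q)=\min_c\Big\{cq+\int(V-c)_+\Big\}$$
and its empirical version. Comparing it with its two chords through $q=p$, we get
$$\mathbb E\widehat\Phi(p)-\mathbb E\widehat\Phi(k/M)\le\Phi_V(p)\,\mathbb E\Big[\frac{(p-k/M)_+}p+\frac{(k/M-p)_+}{1-p}\Big]\le\frac{\Phi_V(p)}{2\sqrt{Rp(1-p)}}.$$
This is at most $C$, because $\Phi_V(p)\le\sqrt{p(1-p)}\,\|V\|_2$ and $\|V\|_2^2\le\mathcal E(V)/\log2$.

*Step 3: replacing $\widehat\Phi(p)$ by $\Phi_V(p)$.* Let $\Psi(c)=cp+\overline{(V-c)_+}$, $c_0=V^*(p)$, and $G(t)=\Psi(c_0)-\Psi(c_0+t)$. Then
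$$\Phi_V(p)-\mathbb E\widehat\Phi(p)=\mathbb E\sup_tG(t).$$
The random function $G$ is concave, with $G(0)=0$. By (18), $\operatorname{Var}G(t)\le C$ for all $t$. Its mean is continuous and nonpositive, and tends to $-\infty$ as $|t|\to\infty$.

Choose $t_1>0$ with $\mathbb EG(t_1)=-1$. For $0\le t\le t_1$, concavity gives
$$G(t)\le2G(t_1/2)-G(t_1-t)\le2|G(t_1/2)|+|G(t_1)|.$$
The last expression has expectation at most $C$.

For $2^jt_1\le t\le2^{j+1}t_1$ with $j\ge0$, concavity gives $G(t)\le2G(2^jt_1)_+$ and $\mathbb EG(2^jt_1)\le-2^j$. Since $(z-a)_+\le z^2/(4a)$ for $a>0$, we obtain $\mathbb EG(2^jt_1)_+\le C2^{-j}$.

Summing over $j$ shows that $\mathbb E\sup_{t\ge0}G(t)\le C$. The same argument applies to $t\le0$. This proves (17). ∎

**Proof of Theorem 2.** *i)* When $V$ depends only on $x_1$, the operator $T$ is a direct sum over lines. We may therefore take $N=1$. Since $\mathcal E(V)\le CK^2$ and $\Delta\ge0$, it suffices to prove that
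$$\Delta(V)\ge2p(1-p)\log K-C,\qquad K\ge1. \tag{19}$$
Formula (7) then follows from Theorem 1, on choosing $K$ with $\mathcal E(V)=E$.

*Reduction to a cycle.* On $\mathbb Z/n\mathbb Z$, let $P$ project onto the $k$ consecutive frequencies in $[-p/2,p/2]$, so that $k/n\to p$. Put $\Sigma=I+(e^K-1)P$.

Index the cycle by an interval centered at the origin, and extend $\Sigma$ by the identity. By convergence of Riemann sums, the entries of $\Sigma$ and $\Sigma^2$ converge to those of $T$ and $T^2$. Hence $\Sigma\to T$ strongly. Lemma 1(a) and cyclic invariance give
$$H(V,\delta)=\lim_n n^{-1}\mathbb E\log\det\Sigma[\Lambda],$$
where $\Lambda$ now denotes a Bernoulli$(p)$ subset of the cycle.

Write $P=JJ^*$ with $J^*J=I_k$. The Cauchy–Binet formula gives
$$\det\Sigma[\Lambda]=\det\big(J^*(I+(e^K-1)Q)J\big)=\sum_{|A|=k}e^{K|A\cap\Lambda|}\det P[A]. \tag{20}$$

*Irregular sets have small determinants.* Put $z_j=e(j/n)$ and $\hat A(q)=\sum_{j\in A}z_j^q$. Vandermonde's formula gives
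$$\det P[A]=n^{-k}\prod_{j\ne l\text{ in }A}|z_j-z_l|.$$
With $r=1-1/n$, use $|z_j-z_l|\le r^{-1/2}|1-rz_j\bar z_l|$ and expand the logarithm. The omitted diagonal terms cancel the factor $n^{-k}$, so
$$\log\det P[A]\le Cn-\sum_{q\ge1}\frac{r^q}q|\hat A(q)|^2\le Cn-\sum_{q=1}^{n-1}\frac{|\hat A(q)|^2}q.$$
The second step uses $r^q\ge1-q/n$ and $\sum_{q<n}|\hat A(q)|^2\le n^2$.

Define the discrepancy
$$D_A(j,\ell)=\sum_{i=0}^{\ell-1}\big(\mathbf 1_A(j+i)-k/n\big),$$
with indices modulo $n$. For $0\le u\le\pi$ we have $\sum_{\ell\ge1}\ell^{-2}\sin^2(\ell u)=u(\pi-u)/2$. With $u_q=\pi q/n$, Parseval's identity therefore gives
$$\sum_{\ell\ge1}\frac1{\ell^2}\sum_jD_A(j,\ell)^2=\frac1n\sum_{q=1}^{n-1}|\hat A(q)|^2\frac{u_q(\pi-u_q)}{2\sin^2u_q}.$$
The last fraction differs from $\frac{\pi}{2u_q}+\frac{\pi}{2(\pi-u_q)}$ by a bounded amount. Since $|\hat A(n-q)|=|\hat A(q)|$, it follows that
$$\log\det P[A]\le Cn-\sum_{\ell\le K^2}\ell^{-2}\sum_jD_A(j,\ell)^2. \tag{21}$$

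*Sets close to $\Lambda$ are irregular.* Put $b_\ell=K^{1/2}\ell^{1/4}/16$ and
$$h(j,\ell)=D_\Lambda(j,\ell)\,\mathbf 1\{|D_\Lambda(j,\ell)|\le b_\ell\}.$$
Then
$$D_A^2\ge2hD_A-h^2\ge h^2-2b_\ell|D_A-D_\Lambda|.$$
Moreover,
$$\sum_j|D_A(j,\ell)-D_\Lambda(j,\ell)|\le\ell\,|A\triangle\Lambda|,\qquad\sum_{\ell\le K^2}2b_\ell/\ell\le K/2.$$
The sum (20) has at most $2^n$ terms, and $|A\cap\Lambda|+\frac12|A\triangle\Lambda|=\frac12(k+|\Lambda|)$. Hence (20) and (21) yield
$$\log\det\Sigma[\Lambda]\le Cn+\frac K2(k+|\Lambda|)-\sum_{\ell\le K^2}\ell^{-2}\sum_jh(j,\ell)^2.$$

As $n\to\infty$, $D_\Lambda(j,\ell)$ tends to a centered $\mathrm{Bin}(\ell,p)$ variable, whose fourth moment is at most $\ell^2$. Since $h^2\ge D_\Lambda^2-D_\Lambda^4/b_\ell^2$, we obtain
$$H(V,\delta)\le Kp+C-\sum_{\ell\le K^2}\Big(\frac{p(1-p)}\ell-\frac{256}{K\sqrt\ell}\Big).$$
As $\Phi_V(p)=Kp$, this proves (19).

*ii)* Let $V=Lv$. Constants may now depend on $v$ and $p$. Apply Lemma 3 with $\mathbf a=1$ and a prime $M\in(L,2L]$. The points $x_s$ form a grid of mesh $1/M$, so $\widehat\Phi=\Phi_V+O(1)$ uniformly. Since $V^*(q)=Lv(q/2)$ is $O(L)$-Lipschitz, we also have
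$$\mathbb E\Phi_V(k/M)=\Phi_V(p)+O(L/M).$$
Thus $\Delta(V)\le p(1-p)\log L+O(1)$.

Conversely, let $V_1$ be $V-V^*(p)$ truncated to $[-\sqrt L,\sqrt L]$. Both $V_1$ and $V-V_1$ are nondecreasing functions of $V$, so $\Phi_V=\Phi_{V_1}+\Phi_{V-V_1}$. Lemma 1(b) then gives $\Delta(V)\ge\Delta(V_1)$.

The function $V_1+\sqrt L$ takes values in $[0,2\sqrt L]$. It equals $2\sqrt L\,\mathbf 1_{[-p/2,p/2]}$ outside a set of measure $O(L^{-1/2})$, so the $L^1$ distance between the two is $O(1)$. Lemma 1(b) and (19) with $K=2\sqrt L$ complete the proof. ∎

**Proof of Theorem 3.** Using the same i.i.d. uniform variables, couple $\delta$ with an i.i.d. mask $\delta'\ge\delta$ of density $p+\eta$. Put $c=V^*(p+\eta)$ and $\alpha=\mathbb P(\xi(\delta)<c)$. Define the intermediate mask
$$\delta''_{\mathbf i}=\delta_{\mathbf i}+(\delta'_{\mathbf i}-\delta_{\mathbf i})\mathbf 1\{\xi_{\mathbf i}(\delta)\ge c\}.$$
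Since $\xi(\delta)$ is independent of $(\delta_{\mathbf 0},\delta'_{\mathbf 0})$, this mask has density $p+\eta-\eta\alpha$. By Lemma 1(c) and monotonicity,
$$H(V,\delta')-H(V,\delta'')\le\eta\,\mathbb E[\xi(\delta)\mathbf 1\{\xi(\delta)<c\}].$$
On the other hand, apply Theorem 1 to $\delta'$ and Lemma 1(b) to $\delta''$. The left side is then at least
$$\eta\alpha c-\tfrac14\log(1+\mathcal E(V))-C.$$
Hence $\eta\,\mathbb E(c-\xi)_+\le\frac14\log(1+\mathcal E(V))+C$. The other term in (8) is bounded in the same way after applying Lemma 1(d).

Under (H4), $\mathcal E(V)\le\sum_{\mathbf n}|\mathbf n|_2^2|V_{\mathbf n}|^2\le L^2$. Take $\eta=\frac12\min(p,1-p)\sqrt{(\log L)/L}$ and use (14). ∎

**Proof of Theorem 4.** Constants may depend on $\gamma$ and $\kappa$. For (9), put
$$k=\lceil\log_2(8\sqrt L\,e^y)\rceil,\qquad\eta=k\sqrt{(\log L)/L}.$$
If $\eta>\gamma/2$, then (9) follows from $|\xi-V^*(p)|\le L/2$. Otherwise, Lemma 5 and (14) give
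$$|\xi-V^*(p)|\le L\eta/\gamma^2+w_k\le Ck\sqrt{L\log L}$$
outside an event of probability at most $2^{3-k}/\eta\le e^{-y}$.

For (10), we first reduce to a spectrum that is close to having two levels. Divide $\mathbb T^N$ into cubes of side $h=1/\lceil L\rceil$. On each cube, let $\bar V$ equal the value of $V$ at the center. Then $|V-\bar V|\le1$.

Let $S$ consist of the cubes with the largest values of $\bar V$, together with a box inside the next cube, so that $|S|=p$. Both $\bar V$ and $L\mathbf 1_S-\bar V$ take their largest values on $S$. Lemma 1(b) therefore gives $\Delta(\bar V)\le\Delta(L\mathbf 1_S)$.

Put $r=h/(4NL)$ and $V_1=L(1-\operatorname{dist}(\cdot,S)/r)_+$. The $r$-neighbourhood of $S$ adds measure at most $(1+2r/h)^N-1\le1/L$. Hence
$$\Delta(V)\le\Delta(V_1)+4.$$
The function $V_1$ is $8NL^3$-Lipschitz and takes values in $[0,L]$, with $V_1^*=L$ on $(0,p)$. From now on, $\xi$ refers to $V_1$.

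Let $n=\lceil\log_2L\rceil$. For $1\le j\le n$, put $t_j=2^{-j}\gamma$ and $\delta^{(j)}_{\mathbf i}=\mathbf 1\{U_{\mathbf i}\le p_{\mathbf i}-t_j\}$. These masks satisfy (H3) with $\gamma/2$ in place of $\gamma$. Apply Lemma 5 with $\eta=t_j/2$ and $k=\lceil\log_2(4L/\eta)\rceil$. Since $0\le L-\xi\le L$, it gives
$$d_j:=\mathbb E[L-\xi(\delta^{(j)})]\le Ct_j^{-1}\log(NL)\log^2L.$$
Finally, use Lemma 1(c) along the chain $0\le\delta^{(1)}\le\dots\le\delta^{(n)}\le\delta$. Because $\xi$ does not involve $U_{\mathbf 0}$,
$$\Delta(V_1)=Lp-H(V_1,\delta)\le d_1+\sum_{j=2}^nt_jd_j+t_nL\le C\log(NL)\log^3L. \qquad∎$$

**Proof of Theorem 5.** Only the line through the origin in the first coordinate direction matters, so take $N=1$. We show that each site near the origin has a substantial effect on $\xi$, whatever the rest of the mask.

Let $b\notin\Lambda\cup\{0\}$, and let $\varphi$ attain (11) for $\Lambda\cup\{b\}$. Define
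$$u(x)=2\pi\sqrt{-1}\int_{-1/2}^x\hat\varphi(z)e(-bz)\,dz.$$
Since $\varphi_b=0$, we have $u(\pm1/2)=0$. Integration by parts on each half of the interval gives
$$L\int|u|^2e^{L|x|}\le2\int|u||u'|e^{L|x|},\quad\text{and so}\quad\int|u|^2e^{L|x|}\le\frac4{L^2}\int|u'|^2e^{L|x|}.$$
The sequence with Fourier transform $-b\,e(bx)u(x)$ equals $b\varphi_j/(b-j)$ at every $j\ne b$. It is therefore admissible in (11) for $\Lambda$. It follows that adding $b$ to $\Lambda$ multiplies $\sigma^2$ by at most $(4\pi b/L)^2$. For $1\le b\le n=\lfloor L/25\rfloor$, it thus decreases $\xi$ by more than 1.

We conclude with Erdős's antichain argument [22]. Given the covariates, each of $\delta_1,\dots,\delta_n$ can be generated by a fair coin with probability $2\gamma$, and by another coin otherwise. Condition on everything except the outcomes of the fair coins. Their number $n'$ is $\mathrm{Bin}(n,2\gamma)$.

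The outcomes that place $\xi$ in a given interval of length 1 form an antichain. By Sperner's theorem, they have probability at most $(1+n')^{-1/2}$. Finally,
$$\mathbb E(1+n')^{-1/2}\le\big(2\gamma(n+1)\big)^{-1/2}\le4/\sqrt{\gamma L},$$
and $[c-w,c+w]$ is covered by at most $2w+1$ intervals of length 1. ∎

## 6. Application to the Gaussian covariance model

The simulations in [4] use errors on $\mathbb Z^2$ with covariance proportional to $\exp(-\|\mathbf l\|^2/s^2)$. We normalize the variance to 1 and let the range $s$ grow. By Poisson summation,
$$f(x)=\pi s^2\sum_{\mathbf n\in\mathbb Z^2}\exp(-\pi^2s^2\|x+\mathbf n\|^2).$$
On $[-1/2,1/2]^2$, the function $V$ therefore differs from $V_0=-\pi^2s^2\|x\|^2$ by $O(\log s)$, uniformly in $x$. This difference changes $\xi$ and $H$ by $O(\log s)$.

The function $V_0$ is $2\pi^2s^2$-Lipschitz, and $V_0^*(q)=-\pi s^2q$ for $q\le\pi/4$. For a fixed mechanism satisfying (H3) with $p\le\pi/4$, Theorem 4 gives
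$$\log\sigma^2=-\pi ps^2+O_P(s\log^{3/2}s),\qquad H=-\tfrac12\pi p^2s^2+O(\log^4s).$$
Under (H2), Theorems 3 and 1 improve the remainders to $O_P(s\sqrt{\log s})$ and $O(\log s)$.

For the same covariance on $\mathbb Z$, we have $V=\log s-\pi^2s^2x^2+O(1)$. Under (H2), Theorem 2 then gives, for every $p\in(0,1)$,
$$H=-\frac{\pi^2p^3s^2}{12}+p(2p-1)\log s+O(1).$$

The predictor $\mathbf X_{\mathbf 0}^T\beta+m(Z_{\mathbf 0})$, which ignores the neighbouring errors, has mean squared error 1 for every $p$. This agrees with the weak effect of missingness reported in [4] for large samples. By contrast, the error of the best linear predictor depends exponentially on the response rate.

## 7. Conclusion

Under the stated hypotheses, linear prediction with responses missing at random is governed by the quantiles of the spectral density. For independent missingness, the worst-case remainder in the Szegő formula is $p(1-p)\log(1+\mathcal E)+O(1)$. For Lipschitz log-spectra, the quantile law for kriging holds with the optimal power of $L$, including for the dependent mechanisms in (H3).

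These results describe the benchmark in which $\beta$, $m$ and $f$ are known, and they do not include the cost of estimating them. We have not shown that the logarithmic factors in Theorems 3 and 4 are necessary. Our extremal spectra depend on one coordinate, so it would be interesting to know whether isotropic spectra in dimension $N\ge2$ have smaller remainders.
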